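# An Exponential Barrier for Value Iteration with Preset Steps in Monotone Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value iteration algorithm of Anahtarcı, Karıksız and Saldi updates a $Q$-function and a state-measure simultaneously, and it converges when the interaction is weak. We determine how far damping and acceleration can extend it near equilibrium. We consider smooth finite-state games with a convex potential, strongly convex action costs and a unique interior equilibrium. Their transitions are affine in the action, minorized and independent of the population. We count the operator evaluations that a linear span scheme needs to halve the error locally, in terms of the gain $\gamma$ of the interaction. For the average cost and coefficients chosen before the game, the worst-case count is $\exp((c+o(1))\gamma)$ with an explicit $c>0$. Four states already force exponential growth. With adaptive coefficients the count is $\gamma^2$, up to logarithmic factors. For the discounted cost, or for fixed unequal weights on the two updates, no preset scheme reduces the error uniformly once $\gamma$ is large.

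## 1. Introduction

In this paper, we prove lower and upper bounds on the local complexity of damped and accelerated value iteration for discrete-time mean-field games. The algorithm of Anahtarcı, Karıksız and Saldi [1] iterates a mean-field equilibrium (MFE) operator $H$, which acts on a $Q$-function and a state-measure at once. Its convergence proof requires a smallness condition. One may hope to exchange that condition for Lasry–Lions monotonicity [2] by damping or extrapolating the iteration. We determine the price of this exchange for a class of monotone potential games.

The games have finitely many states and are specified in Assumption 1. The cost is $L_1$-Lipschitz in the state-measure and $\rho$-strongly convex in the action. The transition law is $K_1$-Lipschitz in the action and has a minorant of mass $1-\alpha$. The relevant parameter is the gain
$$\gamma=K_1\sqrt{2L_1/\rho}.$$

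We allow every scheme that moves in the span of the residuals $Hz-z$ computed so far, with a fixed relative weight on their two components. Its coefficients are *preset* if they depend only on the constants and the target accuracy. They are *adaptive* if they may also depend on the game and the starting point. For large $\gamma$, the worst-case number of evaluations of $H$ needed to halve the error near equilibrium is as follows.

| | Preset | Adaptive |
|---|---|---|
| Average cost, equal weights | $\exp\big((\frac\pi2\mathcal I_\infty+o(1))\gamma\big)$ | between $\gamma^2/(C\log^2\gamma)$ and $C\gamma^2$ |
| Discounted cost, or unequal weights | $\infty$ | at least $\gamma^2/C$ |

Here $\mathcal I_\infty$ is an explicit integral, equal to $\frac1{1-\alpha}+\frac{\log(1-\alpha)}{\alpha}$ when $\alpha\le\frac12$. For the average cost, we also characterize the exact gains at which plain and damped value iteration can lose local stability.

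The lower bounds concern the simultaneous update. An iteration that solves the control problem before moving the population has a polynomial local rate on the same average-cost games (Remark 1). The adaptive lower bounds apply to schemes that remain near the equilibrium when started close enough to it.

Work after [1] has mostly provided sufficient conditions for contraction. Aydın and Saldi [3] weaken the discounted-cost condition by rescaling the $Q$-function. Related operators are treated in [4], through spectral radii in [5, 6], and under entropy regularization with average reward in [7]. Under potential or monotone structure, fictitious play converges without smallness [8, 9], but it computes a full best response in each round. The continuous-time counterpart of the simultaneous update is the forward–forward system of [10], whose convergence is proved in a one-dimensional case in [11].

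On the negative side, Cui and Koeppl [12] show that non-constant unregularized fixed-point operators of finite games are not contractive. Yardim, Goldman and He [13] prove PPAD-hardness for games without monotonicity. For weakly monotone finite-horizon games, [14] gives a polynomial lower bound for one anchored iteration. We know of no earlier lower bound for a whole class of accelerations of $H$.

Reducing an iterative method to polynomial approximation on a spectral set is classical [15, 16], and our upper bounds use generating functions in the manner of [15, 17]. Preset schemes are called oblivious in [18]. The closest work in method is that of Azizian et al. [19], who derive optimal rates for smooth games from spectral regions such as ellipses. The new step here is to identify the spectral region of the MFE operator. In the average-cost case it surrounds the point $1$, except for a channel of width of order $1/\gamma$ along the real axis. The shape of this channel determines the exponent.

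Section 2 describes the games and the schemes. Section 3 constructs the hard games, and then treats the discounted cost in Section 3.1 and the average cost in Section 3.2. Section 4 lists what remains open.

**Notation.** The finite set $\mathsf X$ carries the discrete metric, so that $W_1(\mu,\hat\mu)=\frac12\|\mu-\hat\mu\|_1$ on the set $\mathcal P(\mathsf X)$ of probability measures. The symbol $\top$ denotes transposition without conjugation, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Real spaces are complexified when spectra are discussed. Constants $C$ may depend on $\alpha,\beta,\sigma,K_1,L_1$ and on parameters fixed within a proof. They never depend on $\gamma$, the accuracy, the number of steps or the game.

## 2. Mean-field games and the equilibrium operator

A game consists of a finite state space $\mathsf X$, a compact convex set $\mathsf A$ of actions in a Euclidean space, a transition law $p$, and a one-stage cost $c(x,a,\mu)\ge0$. A number $\beta\in(0,1)$ denotes the discount factor, and $\beta=1$ stands for the average cost.

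**Definition 1.** A policy $f_*:\mathsf X\to\mathsf A$ and a measure $\mu_*\in\mathcal P(\mathsf X)$ form a *mean-field equilibrium* if $f_*$ is optimal for the cost $c(\cdot,\cdot,\mu_*)$ and $\mu_*$ is invariant under $f_*$.

Let $\lambda$ be the minorizing measure in Assumption 1 below. Put $\bar p=p$ if $\beta<1$, and $\bar p=p-\lambda$ if $\beta=1$. With $Q_{\min}(y)=\min_aQ(y,a)$, the MFE operator $H=(H_1,H_2)$ of [1] is
$$
\begin{aligned}
H_1(Q,\mu)(x,a)&=c(x,a,\mu)+\beta\sum_yQ_{\min}(y)\,\bar p(y|x,a),\\
H_2(Q,\mu)&=\sum_x\mu(x)\,p(\cdot|x,f(x)),
\end{aligned}
$$
where $f(x)$ minimizes $H_1(Q,\mu)(x,\cdot)$. A fixed point of $H$ yields a mean-field equilibrium [1].

We fix $\alpha,K_1\in(0,1)$ and $L_1>0$, and vary $\gamma$ through $\rho$. Let $\mathcal G_\gamma$ be the class of games, with any number of states and any action dimension, that satisfy the following conditions.

**Assumption 1.**

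(a) The law $p(\cdot|x,a)$ does not depend on $\mu$, is affine in $a$, and satisfies $W_1(p(\cdot|x,a),p(\cdot|x,\hat a))\le K_1\|a-\hat a\|$.

(b) We have $p(\cdot|x,a)\ge\lambda$, where $\lambda$ has full support and mass $1-\alpha$.

(c) We have $c(x,a,\mu)=c_0(x,a)+g(x,\mu)$. The function $c_0(x,\cdot)$ is $C^2$ and $\rho$-strongly convex. Moreover, $g(\cdot,\mu)=\nabla\Phi(\mu)$ for a convex $C^2$ function $\Phi$ on a neighborhood of $\mathcal P(\mathsf X)$ in $\mathbb R^{\mathsf X}$, and
$$|g(x,\mu)-g(x,\hat\mu)|\le\tfrac12L_1\|\mu-\hat\mu\|_1\qquad(\mu,\hat\mu\in\mathcal P(\mathsf X)).$$

(d) The operator $H$ has exactly one fixed point $z_*=(Q_*,\mu_*)$, and the minimizers $f_*(x)$ of $Q_*(x,\cdot)$ are interior to $\mathsf A$.

These games satisfy the regularity, drift and minorization hypotheses of [1], with weight function $w\equiv1$ and $K_2=\max\{\alpha,K_1\}$. Only the smallness conditions are dropped. Convexity of $\Phi$ gives Lasry–Lions monotonicity. The number $\gamma^2=L_1\cdot2K_1^2/\rho$ bounds the sensitivity of $H_1$ to $\mu$ multiplied by the sensitivity of $H_2$ to $Q$.

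### 2.1. Span Schemes

We use $Q$-functions that are $C^1$ in the action, and measure differences by
$$\|(Q,m)\|=\|Q\|_\infty+\|\nabla_aQ\|_\infty+\|m\|_1 .\tag{1}$$
State-measures always have total mass one. Since $\mu_*\ge\lambda$, those near $\mu_*$ are probability measures.

Fix a weight $\sigma>0$ and put $\Theta(Q,m)=(\sigma Q,m)$. A *span scheme* of length $n$ computes
$$z_{k+1}=z_0+\sum_{j=0}^k s_{kj}\,\Theta(Hz_j-z_j),\qquad 0\le k<n,\tag{2}$$
with arbitrary real coefficients $s_{kj}$. We associate with it the polynomials
$$P_0=1,\qquad P_{k+1}(\zeta)=1+(\zeta-1)\sum_{j\le k}s_{kj}P_j(\zeta).$$
Thus $P_n$ is real, has degree at most $n$, and satisfies $P_n(1)=1$.

Value iteration, damping with any schedule, momentum, Halpern iteration, iterate averaging and extragradient steps all have the form (2) with preset coefficients. Anderson acceleration with any memory has this form with adaptive coefficients. A weight $\sigma\ne1$ puts the two components on different time scales.

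**Definition 2.** For $\varepsilon\in(0,1)$, let $N_{\rm ad}(\gamma,\varepsilon)$ be the least $n$ with the following property. For every game in $\mathcal G_\gamma$ and every neighborhood $U$ of $z_*$, each $z_0$ sufficiently close to $z_*$ admits coefficients such that $z_0,\dots,z_n\in U$ and
$$\|z_n-z_*\|\le\varepsilon\|z_0-z_*\|.$$
Define $N_{\rm pre}(\gamma,\varepsilon)$ in the same way, with one choice of coefficients for all games and starting points. The value is $\infty$ if no such $n$ exists.

For preset coefficients, staying in $U$ is automatic by continuity. A lower bound on $N_{\rm pre}$ therefore also applies to global guarantees of relative error reduction. Restarting a scheme shows that both quantities satisfy
$$N(\gamma,\varepsilon^k)\le k\,N(\gamma,\varepsilon).\tag{3}$$

## 3. Accelerated Value Iteration

All our lower bounds use one family of games. The action places the agent on one of two parallel tracks, and the interaction cost assigns a weight to each position along the tracks. Choosing these weights lets us prescribe eigenvalues of the iteration.

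**Lemma 1.** *Let $b\ge1$ and $J\ge2$ be integers, and let $B\ge1$. For $l=1,\dots,b$, let $T_l(w)=\sum_{j=0}^{J-1}t_{lj}w^{j+1}$ be a real polynomial and let $\zeta_l\in\mathbb C$. Suppose that*
$$u_l=\frac1{\zeta_l},\qquad \hat u_l=\frac{\beta}{1+(\zeta_l-1)/\sigma}\tag{4}$$
*have modulus at most $B$, and that*
$$|t_{lj}|<\frac{\gamma\alpha^j}{\sqrt b},\qquad T_l(1)T_l(\beta)\ge0,\qquad T_l(u_l)T_l(\hat u_l)=-1 .\tag{5}$$
*Then there are a game in $\mathcal G_\gamma$ with $2bJ$ states and $b$-dimensional actions, a neighborhood $U$ of $z_*$, and points $z_0\ne z_*$ arbitrarily close to $z_*$, such that every span scheme from $z_0$ that stays in $U$ satisfies*
$$\max_l|P_n(\zeta_l)|\;\|z_0-z_*\|\le C_1\|z_n-z_*\|.$$
*The constant $C_1\ge1$ depends only on $J,B,L_1,\sigma$.*

*Proof.* Choose $\alpha'\in(0,\alpha)$ so close to $\alpha$ that all the numbers $\phi_{lj}=\sqrt b\,t_{lj}/(\gamma\alpha'^j)$ lie in $[-1,1]$. The states are $(l,j,\pm)$ with $1\le l\le b$ and $0\le j<J$. Let $\nu$ be the uniform law. For $x=(l,j,\pm)$, let $p_0(\cdot|x)=\delta_{(l,j+1,\pm)}$ if $j<J-1$, and $p_0(\cdot|x)=\nu$ otherwise. Define
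$$p(\cdot|x,a)=(1-\alpha')\nu+\alpha'p_0(\cdot|x)+\frac{K_1}{\sqrt b}\sum_la_l\big(\delta_{(l,0,+)}-\delta_{(l,0,-)}\big)$$
on $\mathsf A=[-r,r]^b$, with $r>0$ so small that $p\ge\lambda:=(1-\alpha)\nu$. Put
$$m_{lj}=\mu(l,j,+)-\mu(l,j,-),\qquad Y_l=\sum_j\phi_{lj}m_{lj},$$
$$\Phi=\frac{L_1}4\sum_lY_l^2,\qquad c_0=L_1+\frac\rho2\|a\|^2 .$$
Then $g((l,j,\pm),\mu)=\pm\frac12L_1\phi_{lj}Y_l$, and Assumption 1(a)–(c) holds.

Let $\mathcal Q$ be the affine space of functions of the form $v(x)+\theta^\top a+\frac\rho2\|a\|^2$. It contains the range of $H_1$. For $Q\in\mathcal Q$, put
$$v_{lj}=Q((l,j,+),0)-Q((l,j,-),0),\qquad v_{lJ}=0.$$
The corresponding differences of $Q_{\min}$ have the same values. Hence $H$ acts on these coordinates by
$$
\begin{aligned}
v'_{lj}&=L_1\phi_{lj}Y_l+\beta\alpha'v_{l,j+1},\\
m'_{lj}&=\alpha'm_{l,j-1}\quad(j\ge1),\qquad m'_{l0}=\frac{2K_1}{\sqrt b}\,a_l ,
\end{aligned}\tag{6}
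$$
where the minimizing action $a_l$ is the projection of $-\beta K_1v_{l0}/(\rho\sqrt b)$ onto $[-r,r]$. This action is the same in every state.

At a fixed point, (6) shows that $a_l$ is the projection of $-T_l(1)T_l(\beta)a_l$. By (5), $a=0$. Thus $\mu_*$ is the unique invariant law of $p(\cdot|\cdot,0)$, and $Q_*$ is the unique fixed point of the contraction $H_1(\cdot,\mu_*)$. Conversely, this pair has $m_{lj}=v_{lj}=0$ and is fixed by $H$. This proves Assumption 1(d).

Choose $U$ so that the projections are inactive there. Then (6) is linear on $U$. Fix $l$, omit it from the notation, and set
$$\xi_j=(\alpha'\hat u)^j,\qquad \eta_j=L_1u\Big(\sum_k\phi_k\xi_k\Big)\sum_{k\ge j}(\alpha'u)^{k-j}\phi_k .$$
We claim that
$$\sum_j(\xi_jv_j'+\eta_jm_j')=\frac\beta{\hat u}\sum_j\xi_jv_j+\frac1u\sum_j\eta_jm_j .$$
The coefficients of every $m_j$, and of $v_j$ for $j\ge1$, agree by the definitions of $\eta$ and $\xi$. The coefficients of $v_0$ agree if $-2K_1^2\hat u\eta_0/(\rho b)=1$. This is the last condition in (5), so the claim holds.

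By (4), the linear functional $\mathcal L=\sigma^{-1}\sum_j\xi_jv_j+\sum_j\eta_jm_j$ therefore satisfies
$$\mathcal L\big(\Theta(Hz-z)\big)=(\zeta-1)\,\mathcal L(z-z_*)\tag{7}$$
for $z=(Q,\mu)\in U$ with $Q\in\mathcal Q$. Its norm is bounded in terms of $J,B,L_1,\sigma$.

Obtain $z_0$ from $z_*$ by adding a small number $t>0$ to $Q_*$ at all states $(l,0,+)$. Then $\|z_0-z_*\|=t$ and $\mathcal L_l(z_0-z_*)=t/\sigma$ for each $l$. All the $Q$-iterates lie in $\mathcal Q$. Induction in (2) and (7) gives $\mathcal L_l(z_n-z_*)=P_n(\zeta_l)\,t/\sigma$, which proves the lemma. ∎

### 3.1. Discounted Cost

With discounting, the attainable eigenvalues fill a circle around $1$. The same happens for the average cost when the two updates have unequal weights.

**Theorem 1.** *Suppose that $\beta<1$ or $\sigma\ne1$. There is $C$ such that the following holds for all $\gamma\ge C$.*

*(a) $N_{\rm pre}(\gamma,\varepsilon)=\infty$ for every $\varepsilon<1$, even if only games with ten states and a scalar action are considered.*

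*(b) $N_{\rm ad}(\gamma,\varepsilon)\ge\gamma^2/C$ for every $\varepsilon\le\frac12$.*

*Both statements hold already for games whose optimal policy does not depend on the state-measure.*

*Proof.* Let $\zeta$ range over a circle $|\zeta-1|=r$, and define $u,\hat u$ by (4). For small fixed $r$, the three sets
$$\{0,\beta\},\qquad\{u,\bar u\},\qquad\{\hat u,\bar{\hat u}\}$$
are pairwise disjoint. Indeed, $\hat u\ne\beta$ and $u\neq1$. If $\beta<1$, then $u$ is near $1$ and $\hat u$ is near $\beta$. If $\beta=1$, then $|1/u-1|=r$ differs from $|1/\hat u-1|=r/\sigma$.

By the Chinese remainder theorem, there is a unique real polynomial $T$ of degree at most five whose remainders modulo
$$w(w-\beta),\qquad(w-u)(w-\bar u),\qquad(w-\hat u)(w-\bar{\hat u})$$
are $0$, $1$ and $-1$, respectively. Its coefficients solve an invertible linear system that depends continuously on $\zeta$, so they are bounded on the circle. Also $T(0)=T(\beta)=0$ and $T(u)T(\hat u)=-1$. Hence Lemma 1 applies with $J=5$ to any $b\le\gamma^2/C$ points of the circle.

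Choose $k$ with $C_1\varepsilon^k<1$. A preset scheme with error factor $\varepsilon^k$ would satisfy $|P_n|\le C_1\varepsilon^k$ on the whole circle, by Lemma 1 with $b=1$. This contradicts $P_n(1)=1$ and the maximum principle. Now (3) gives (a).

For (b), take $b=\lfloor\gamma^2/C\rfloor$ and $\zeta_l=1+re^{2\pi il/b}$. If $n<b$, the mean of the values $P_n(\zeta_l)$ is $1$, whatever the coefficients are. Thus $N_{\rm ad}(\gamma,\varepsilon^k)\ge b$. One value of $k$ serves for all $\varepsilon\le\frac12$, so (3) gives (b).

Finally, fix any $\mu$. By the first line of (6), the optimal $Q$-function for $\mu$ has $v_{l0}$ proportional to $T_l(\beta)=0$. The optimal action is therefore $0$. ∎

In these games, the iteration that first solves the control problem and then advances $\mu$ is an $\alpha$-contraction. The difficulty is created by the simultaneous update.

### 3.2. Average Cost

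Throughout this section $\beta=\sigma=1$, and $R\in(1,1/\alpha)$ is fixed. Monotonicity now excludes real eigenvalues larger than $\alpha$, so the preceding argument fails. We first describe the linearization of an arbitrary game in the class.

**Lemma 2.** *For every game in $\mathcal G_\gamma$, the operator $H$ is Fréchet differentiable at $z_*$, with a derivative $M$ of finite rank. There are real square matrices $t_j$, $j\ge0$, with*
$$\|t_j\|_{2\to2}\le\gamma\alpha^j,\qquad\|t_j\|_{\rm HS}\le\sqrt{2\pi}\,\gamma\alpha^j,\tag{8}$$
*such that, for $|u|<1/\alpha$ and $T(u)=\sum_jt_ju^{j+1}$,*
$$(I-uM)^{-1}=A_0(u)+A_1(u)\big(I+T(u)^\top T(u)\big)^{-1}A_2(u)\tag{9}$$
*whenever the inverse on the right exists. The operators $A_k(u)$ are analytic in $|u|<1/\alpha$ and have norm at most $C(1+\gamma)^3$ for $|u|\le R$.*

*Proof.* The operator $H$ factors through $(Q,\mu)\mapsto(Q_{\min},\mu)$. For a perturbation $e$ of $Q_*$, strong convexity gives
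$$0\le Q_{*,\min}(x)+e(x,f_*(x))-(Q_*+e)_{\min}(x)\le\frac{\|\nabla_ae\|_\infty^2}{2\rho}.$$
So this first factor has derivative $S_1(e,m)=(e(\cdot,f_*(\cdot)),m)$. The second factor is differentiable by the implicit function theorem, because the minimizers are interior. Call its derivative $S_2$. Then $M=S_2S_1$.

Let $B_x$ be the matrix of the linear part of $a\mapsto p(\cdot|x,a)$, and put
$$q(x,y)=\bar p(y|x,f_*(x)),\qquad G=\nabla^2\Phi(\mu_*),$$
$$D=\sum_x\mu_*(x)\,B_x\big[\nabla_a^2c_0(x,f_*(x))\big]^{-1}B_x^\top .$$
Differentiating the first-order condition for the minimizer gives
$$S_1S_2(v,m)=(qv+Gm,\;q^\top m-Dv)$$
for $v\in\mathbb R^{\mathsf X}$ and $m$ of total mass zero. The matrix $q$ is nonnegative with row sums $\alpha$. The matrices $G$ and $D$ are positive semidefinite, and $D\mathbf 1=0$. Assumption 1 yields
$$\|Gm\|_\infty\le\frac{L_1}2\|m\|_1,\qquad v^\top Dv\le\frac{4K_1^2}\rho\|v\|_\infty^2 .\tag{10}$$

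Define $t_j=G^{1/2}(q^\top)^jD^{1/2}$. By (10) and duality, $D^{1/2}$ maps $\ell_2$ into the zero-mass vectors of $\ell_1$ with norm at most $2K_1/\sqrt\rho$. The matrix $q^\top$ preserves these vectors and has $\ell_1$-norm $\alpha$. On them, $\|G^{1/2}m\|_2\le\sqrt{L_1/2}\,\|m\|_1$. This proves the first bound in (8).

For the second bound we use the little Grothendieck inequality [20, Section 5]. It states that, for a positive semidefinite matrix $D'$ and vectors $w_x$ in a real Hilbert space,
$$\sum_{x,y}D'_{xy}\langle w_x,w_y\rangle\le\frac\pi2\,\max_x\|w_x\|^2\max_{\|v\|_\infty\le1}v^\top D'v .$$
Take $D'=(q^\top)^jDq^j$ and $w_x=G^{1/2}(\delta_x-\delta_{x_0})$ for a fixed state $x_0$. Since $D'\mathbf 1=0$, the left side is $\operatorname{tr}(GD')=\|t_j\|_{\rm HS}^2$. The right side is at most $\frac\pi2\cdot2L_1\cdot4K_1^2\alpha^{2j}/\rho=2\pi\gamma^2\alpha^{2j}$.

Finally, write $S_1S_2=M_0-E_2E_1$, where
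$$M_0(v,m)=(qv+Gm,q^\top m),\qquad E_1(v,m)=D^{1/2}v,\qquad E_2y=(0,D^{1/2}y).$$
In the norm $\|v\|_\infty+\|m\|_1$, the operator $V=(I-uM_0)^{-1}$ is analytic for $|u|<1/\alpha$ and bounded by $C$ for $|u|\le R$. Moreover,
$$uE_1VE_2=u^2D^{1/2}(I-uq)^{-1}G(I-uq^\top)^{-1}D^{1/2}=T(u)^\top T(u).$$
The Woodbury identity and the identity $(I-uM)^{-1}=I+uS_2(I-uS_1S_2)^{-1}S_1$ give (9), with
$$A_0=I+uS_2VS_1,\qquad A_1=-u^2S_2VE_2,\qquad A_2=E_1VS_1 .$$
The norm bounds follow from $\|S_1\|\le C$, $\|E_1\|+\|E_2\|\le C\gamma$ and $\|S_2\|\le C(1+\gamma^2)$. ∎

Next we introduce the functions that describe the spectrum. For $2\le J\le\infty$, let
$$\Gamma_J(u,\tau)=\sum_{0\le j<J}\alpha^j\big|\operatorname{Im}u^{j+1}-\tau\operatorname{Re}u^{j+1}\big|,\qquad\Gamma_J(u)=\min_{\tau\in\mathbb R}\Gamma_J(u,\tau),$$
$$d_J(r)=\min_{k\in\mathbb R}\sum_{0\le j<J}|j-k|\,r^j,\qquad\mathcal I_J=\int_0^1d_J(\alpha x)\,dx .$$
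Here $u\ne0$ and $r\ge0$. When $J=\infty$, we also require $|u|<1/\alpha$ and $r<1$.

We have $d_2(r)=\min\{r,1\}$, so $\mathcal I_2=\alpha/2$. For $r\le\frac12$, the minimum defining $d_\infty$ is attained at $k=0$ and equals $r/(1-r)^2$. This gives the formula for $\mathcal I_\infty$ in the introduction.

**Lemma 3.** *(a) The functions $\Gamma_J$ and $d_J$ are continuous, and they increase to $\Gamma_\infty$ and $d_\infty$ as $J\to\infty$.*

*(b) If $J<\infty$ and $\gamma\Gamma_J(u)>1$, there are real numbers $t_j$ with $|t_j|<\gamma\alpha^j$ and $\sum_{j<J}t_ju^{j+1}=i$.*

*(c) Let $x$ range over a compact subset of $\mathbb R\setminus\{0\}$, contained in $(-1/\alpha,1/\alpha)$ if $J=\infty$. Then, uniformly as $y\to0$,*
$$\Gamma_J(x+iy)=|y|\,d_J(\alpha|x|)\,(1+O(|y|)).$$
*The same formula holds for $\Gamma_J(x+iy,\tau)$ with some $\tau=O(|y|)$.*

*Proof.* At least one of $\operatorname{Re}u$ and $\operatorname{Re}u^2$ is nonzero. Hence the terms $j=0,1$ confine the minimizing $\tau$ to a bounded set, locally uniformly in $u$ and uniformly in $J$ when $|u|<1/\alpha$. The term $j=0$ does the same for $k$. This proves (a).

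By linear programming duality, $\Gamma_J(u)$ is the largest $t$ such that $it=\sum_jb_ju^{j+1}$ with real $|b_j|\le\alpha^j$. Dividing by $t$ proves (b).

For (c), we may assume $y\neq0$ and write $\tau=(k+1)y/x$. Taylor's formula gives
$$\Gamma_J(x+iy,\tau)=|y|\sum_{j<J}|j-k|(\alpha|x|)^j+O\big((1+|k|)y^2\big),$$
uniformly in $k$. The terms $j=0,1$ show that the sum is at least $(1+|k|)/C$. The relative error is therefore $O(|y|)$, and it remains to minimize over $k$. ∎

We can now identify the spectral region of the class.

**Theorem 2.** *Let $|\zeta|>\alpha$. If $\gamma\Gamma_\infty(1/\zeta)<1$, then $\zeta$ lies outside the spectrum of $M$ for every game in $\mathcal G_\gamma$. If $\gamma\Gamma_\infty(1/\zeta)>1$, then $\zeta$ is an eigenvalue of $M$ for some game in $\mathcal G_\gamma$. Moreover, if $|u|\le R$ and $\gamma\Gamma_\infty(u,\tau)<1$, then*
$$\|(I-uM)^{-1}\|\le\frac{C(1+\gamma)^6(1+\tau^2)}{(1-\gamma\Gamma_\infty(u,\tau))^2}.\tag{11}$$

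*Proof.* Consider
$$\mathbf T=\begin{pmatrix}0&T(u)^\top\\T(u)&0\end{pmatrix}=\sum_ju^{j+1}\begin{pmatrix}0&t_j^\top\\t_j&0\end{pmatrix}.$$
The coefficient matrices are real and symmetric, with norms at most $\gamma\alpha^j$. So each point of the numerical range of $\mathbf T$ has the form $\sum_jb_ju^{j+1}$ with real $|b_j|\le\gamma\alpha^j$.

The functional $w\mapsto\operatorname{Im}w-\tau\operatorname{Re}w$ has modulus at most $\gamma\Gamma_\infty(u,\tau)$ at such points, and it equals $\pm1$ at $\pm i$. If $\gamma\Gamma_\infty(u,\tau)<1$, it follows that
$$\|(\mathbf T\pm iI)^{-1}\|\le\frac{\sqrt{1+\tau^2}}{1-\gamma\Gamma_\infty(u,\tau)}.$$
The product $(\mathbf T+iI)(\mathbf T-iI)$ is block diagonal, with first block $I+T^\top T$. Thus (9) proves the first assertion and (11).

If $\gamma\Gamma_\infty(1/\zeta)>1$, Lemma 3(a),(b) gives a polynomial $T$ with $T(1/\zeta)=i$ that satisfies (5) with $b=1$. In the resulting game, (7) exhibits a left eigenvector with eigenvalue $\zeta$ on a finite-dimensional invariant subspace of $M$. ∎

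This settles the local stability of the two simplest schemes. Put
$$\gamma_1^{-1}=\sup_{|\zeta|\ge1}\Gamma_\infty(1/\zeta),\qquad\gamma_2^{-1}=\sup_{\operatorname{Re}\zeta\ge1}\Gamma_\infty(1/\zeta).$$

**Corollary 1.** *If $\gamma<\gamma_1$, value iteration converges locally in every game in $\mathcal G_\gamma$. If $\gamma>\gamma_1$, it is linearly unstable in some game.*

*If $\gamma<\gamma_2$, then in every game the damped iteration $z\mapsto z+s(Hz-z)$ converges locally for small $s>0$. If $\gamma>\gamma_2$, then in some game it is linearly unstable for all $s>0$. Furthermore,*
$$1-\alpha\le\gamma_1\le1-\alpha^2,\qquad\frac{2(1-\alpha)^2}\alpha\le\gamma_2\le\frac2\alpha .$$

*Proof.* The stability statements follow from Theorem 2, the finiteness of the spectrum and the continuity of $\Gamma_\infty$.

For $|u|\le1$ we have $\Gamma_\infty(u,0)\le1/(1-\alpha)$, while the terms with even $j$ give $\Gamma_\infty(i)\ge1/(1-\alpha^2)$. This bounds $\gamma_1$.

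If $u=re^{i\theta}$ and $\operatorname{Re}(1/u)\ge1$, then $r\le\cos\theta$, and
$$\Gamma_\infty(u,\tan\theta)=\sum_j\alpha^jr^{j+1}\frac{|\sin j\theta|}{\cos\theta}\le\frac{\alpha r^2|\tan\theta|}{(1-\alpha)^2}\le\frac\alpha{2(1-\alpha)^2}.$$
At $\zeta=1+i$, the term $j=1$ alone equals $\alpha/2$ for every $\tau$. This bounds $\gamma_2$. ∎

By Lemma 3(c), the spectral region leaves only a thin channel around the real axis when $\gamma$ is large. The next lemma bounds the degree of a polynomial that is small on both walls of a channel.

**Lemma 4.** *Let $\chi$ be analytic near the rectangle $\{|\operatorname{Re}w|\le a,\ |\operatorname{Im}w|\le h\}$, with $\chi(0)=1$ and $|\chi|\le B$. Suppose that the image of the upper side has diameter at least $1/B$. Let $P$ be a polynomial of degree at most $n$ with $P(1)=1$ and $|P\circ\chi|\le\varepsilon$ on both horizontal sides. Then, for $0<\vartheta<\pi/2$,*
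$$n\ge\frac{\cos\vartheta\,\cosh(\vartheta a/h)}{\log(8B^2)}\,\log\frac1\varepsilon .$$

*Proof.* Let $K$ be the image of the upper side. A compact connected set has logarithmic capacity at least a quarter of its diameter, so $\operatorname{cap}K\ge1/(4B)$. The Bernstein–Walsh inequality implies
$$|P(\zeta)|\le\max_K|P|\cdot\Big(\max_{t\in K}|\zeta-t|\big/\operatorname{cap}K\Big)^n;$$
see [21, Chapter 5] for both facts. Hence the subharmonic function $\log(|P\circ\chi|/\varepsilon)$ is at most $n\log(8B^2)$ on the rectangle. It is nonpositive on the horizontal sides. On the whole boundary it is therefore dominated by the harmonic function
$$n\log(8B^2)\,\frac{\cosh(\vartheta\operatorname{Re}w/h)\cos(\vartheta\operatorname{Im}w/h)}{\cosh(\vartheta a/h)\cos\vartheta}.$$
Apply the maximum principle at $w=0$. ∎

We now prove the main result.

**Theorem 3.** *Let $\beta=\sigma=1$. As $\gamma\to\infty$, uniformly in $\varepsilon\in(0,\frac12]$,*
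$$N_{\rm pre}(\gamma,\varepsilon)=\exp\Big(\big(\tfrac\pi2\mathcal I_\infty+o(1)\big)\gamma\Big)\log\frac1\varepsilon .$$
*For each finite $J\ge2$, the lower bound with $\mathcal I_J$ in place of $\mathcal I_\infty$ holds on games with $2J$ states and a scalar action. In particular, four states force $\exp((\pi\alpha/4-o(1))\gamma)$ evaluations.*

*Proof. Lower bound.* Fix $J<\infty$ and $0<a<\mathcal I_J$. Choose $\delta>0$ with $\int_\delta^1d_J(\alpha x)\,dx>a$. Since $d_J$ is nondecreasing, also $\int_1^2d_J(\alpha x)\,dx>a$. By the Weierstrass theorem, there is a real polynomial $\psi$ with
$$\psi(1)=0,\qquad\psi(\delta)<-a,\qquad\psi(2)>a,\qquad0<\psi'(x)<d_J(\alpha x)\ \text{ on }[\delta,2].$$
Its inverse $\chi$ extends analytically to a complex neighborhood of $[-a,a]$. For $t\in[-a,a]$ and $x=\chi(t)$,
$$\chi(t\pm i/\gamma)=x\pm\frac{i}{\gamma\psi'(x)}+O(\gamma^{-2}).$$
Lemma 3(c) gives, uniformly in $t$,
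$$\gamma\,\Gamma_J\big(\chi(t\pm i/\gamma)\big)\longrightarrow\frac{d_J(\alpha x)}{\psi'(x)}>1 .$$
By Lemma 3(b), for large $\gamma$ we can apply Lemma 1 with $b=1$ to each point $\zeta=1/\chi(t\pm i/\gamma)$. The constant $C_1$ is the same for all these points.

Fix $k$ with $C_12^{1-k}\le1$. Take a preset scheme of length $n$ with error factor $\varepsilon$ on these games, and run it $k$ times. The resulting polynomial has degree at most $kn$. Its modulus is at most $C_1\varepsilon^k\le\varepsilon$ at all the points above.

Apply Lemma 4 to the function $1/\chi$, with $h=1/\gamma$ and with $B$ independent of $\gamma$. We obtain
$$n\ge C^{-1}e^{\vartheta a\gamma}\log(1/\varepsilon).$$
Let $\vartheta\uparrow\pi/2$ and $a\uparrow\mathcal I_J$. Since $\mathcal I_J\uparrow\mathcal I_\infty$, both lower bounds follow.

*Upper bound.* It suffices to find a real polynomial $P=\sum_{j\le n}b_j\zeta^j$ with $P(1)=1$ and $\|P(M)\|<\varepsilon$ for all games. Indeed,
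$$z_0\longmapsto\sum_jb_jH^jz_0\tag{12}$$
is a span scheme of length $n$, and its derivative at $z_*$ is $P(M)$.

For $|u|\le R$ we have $\Gamma_\infty(u,0)\le C_0|\operatorname{Im}u|$, where $C_0=\sum_j(j+1)(\alpha R)^j$. Fix $a>\mathcal I_\infty$. For small $\delta>0$, there is an odd real polynomial $\psi$ with
$$\psi(1)=a,\qquad\psi'(x)>d_\infty(\alpha|x|)\ \text{ on }[-1,1],\qquad\psi'>C_0\ \text{ on }[-2\delta,2\delta].$$
Let $\chi$ be its inverse. Choose $a'>a$ so close to $a$ that $\chi([-a',a'])\subset(-R,R)$ and the inequality $\psi'(x)>d_\infty(\alpha|x|)$ persists on this interval. Again, $\chi$ is analytic near $[-a',a']$.

Let $u=\chi(w)$, where $|\operatorname{Re}w|\le a'$ and $|\operatorname{Im}w|\le1/\gamma$. With $x=\chi(\operatorname{Re}w)$, we have
$$\operatorname{Re}u=x+O(\gamma^{-2}),\qquad|\operatorname{Im}u|\le\frac1{\gamma\psi'(x)}+O(\gamma^{-2}).$$
Use $\tau=0$ if $|\operatorname{Re}u|<\delta$, and the $\tau$ of Lemma 3(c) otherwise. For large $\gamma$, this gives $|\tau|\le1$ and $\gamma\Gamma_\infty(u,\tau)\le1-1/C$. By (11),
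$$\|(I-uM)^{-1}\|\le C\gamma^6\tag{13}$$
for all such $u$ and all games.

Now put
$$r=\tanh\frac{\pi\gamma a'}4,\qquad\omega_1=\frac1r\tanh\frac{\pi\gamma a}4,\qquad\varphi(\omega)=\chi\Big(\frac4{\pi\gamma}\operatorname{artanh}(r\omega)\Big).$$
For $|\omega|\le1$, the argument of $\chi$ lies in the rectangle just considered. Moreover,
$$\varphi(0)=0,\qquad\varphi(\omega_1)=1,\qquad1-\omega_1=(2+o(1))e^{-\pi a\gamma/2}.$$
Define polynomials $F_n$ by the expansion at $\omega=0$
$$\frac{1-\varphi(\omega)}{(1-\omega/\omega_1)\,(1-\zeta\varphi(\omega))}=\sum_{n\ge0}F_n(\zeta)\Big(\frac\omega{\omega_1}\Big)^n .$$
Each $F_n$ is real, has degree at most $n$, satisfies $F_n(1)=1$, and does not depend on the game.

Substitute $M$ for $\zeta$. By (13), the left side is analytic on the closed unit disc, the singularity at $\omega_1$ being removable. Cauchy's estimate gives
$$\|F_n(M)\|\le\frac{C\gamma^6\,\omega_1^n}{1-\omega_1}.$$
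This is less than $\varepsilon$ for some $n\le Ce^{\pi a\gamma/2}(\gamma+\log(1/\varepsilon))$. Letting $a\downarrow\mathcal I_\infty$ completes the proof. ∎

A preset scheme must handle the eigenvalues of all games at once, whereas an adaptive scheme faces only one game. The Hilbert–Schmidt bound in (8) makes this an exponential advantage. The advantage can disappear if the coupling is Lipschitz only in the density, which is the scaling of local congestion costs.

**Theorem 4.** *Let $\beta=\sigma=1$ and $\varepsilon\le\frac12$, and let $\gamma$ be sufficiently large.*

*(a) We have*
$$\frac{\gamma^2}{C\log^2\gamma}\le N_{\rm ad}(\gamma,\varepsilon)\le C\Big(\gamma^2+\log\frac1\varepsilon\Big).$$

*(b) If $\|m\|_1$ is replaced by $\|m\|_*=|\mathsf X|\max_x|m(x)|$ in Assumption 1(c) and in (1), then $N_{\rm ad}(\gamma,\varepsilon)\ge e^{\gamma/C}$.*

*Proof.* For the upper bound, fix a game and put
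$$W(u)=T(u)^\top T(u),\qquad\Delta(u)=\det(I+W(u))=\sum_j\Delta_ju^j .$$
The coefficients $\Delta_j$ are real. Since $W(1)$ is positive semidefinite, $\Delta(1)\ge1$.

By (8), the singular values $\varsigma_k$ of $W(u)$ sum to at most $C\gamma^2$ for $|u|\le R$. The singular values of $I+W(u)$ are at most $1+\varsigma_k$. Hence both $|\Delta(u)|$ and the norm of the adjugate of $I+W(u)$ are at most $e^{C\gamma^2}$.

By (9), the function $\Delta(u)(I-uM)^{-1}$ extends analytically to $|u|\le R$, with norm at most $e^{C\gamma^2}$. Its $n$th Taylor coefficient is $F_n(M)$, where now $F_n(\zeta)=\sum_{j\le n}\Delta_j\zeta^{n-j}$. Cauchy's estimate gives
$$\|F_n(M)\|+|F_n(1)-\Delta(1)|\le e^{C\gamma^2}R^{-n}.$$
For some $n\le C(\gamma^2+\log(1/\varepsilon))$, the polynomial $P=F_n/F_n(1)$ therefore satisfies $\|P(M)\|<\varepsilon$. The scheme (12) proves the upper bound.

For the lower bound, let $C_1$ be the constant of Lemma 1 for $J=B=2$. Set $n=N_{\rm ad}(\gamma,1/(4C_1))$. By (3), it suffices to bound this $n$ from below. Put
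$$b=4n+1,\qquad h=\frac{13\sqrt b}{\alpha\gamma}.$$
If $h>1$, then $n\ge\gamma^2/C$ and we are done. Otherwise, take
$$\zeta_l=1+\frac12\cos\frac{\pi(l-1)}{4n}+ih,\qquad l=1,\dots,b .$$
These points satisfy $\frac12\le|\zeta_l|\le2$. The equation $t_{l0}\zeta_l+t_{l1}=i\zeta_l^2$ has a real solution with $|t_{l0}|\le4/h$ and $|t_{l1}|\le12/h$. Thus $T_l(1/\zeta_l)=i$, and (5) holds.

By Lemma 1 and the definition of $n$, there is a real polynomial $P$ of degree at most $n$ with $P(1)=1$ and $|P(\zeta_l)|\le\frac14$ for all $l$. The function $\theta\mapsto P(1+\frac12\cos\theta+ih)$ is an even trigonometric polynomial of degree at most $n$. By Bernstein's inequality, its derivative is bounded by $n$ times its maximum modulus. Every $\theta\in[0,\pi]$ is within $\pi/(8n)$ of a node, so this maximum is at most $\frac14(1-\pi/8)^{-1}<\frac12$.

Since $P$ is real, $|P|\le\frac12$ on both segments $[\frac12,\frac32]\pm ih$. Lemma 4, with $\chi(w)=1+w$, $a=\frac12$ and $\vartheta=1$, gives
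$$n\ge C^{-1}e^{1/(2h)} .\tag{14}$$
Hence $\gamma\le C\sqrt n\log(2n)$, which proves (a).

For (b), we may assume that $N_{\rm ad}$ is finite. Repeat the construction of Lemma 1 with $J=2$ and with $bL_1$ in place of $L_1$, keeping $\rho$ unchanged. Since $|\mathsf X|=4b$, the coupling satisfies the modified Assumption 1(c) with the original $L_1$. The factor $\sqrt b$ disappears from (5).

The coefficients $\eta_j$ are now of order $b$. However, $b|m_{lj}|\le\|\mu-\mu_*\|_*$, so $C_1$ remains independent of $b$. The preceding argument therefore applies with $h=13/(\alpha\gamma)$, and (14) proves (b). ∎

**Remark 1.** The games in $\mathcal G_\gamma$ are locally much easier for a nested iteration. Let $\mathcal B(\mu)$ be the invariant law of the optimal policy for $\mu$. In the notation of Lemma 2, its derivative at $\mu_*$ is
$$-(I-q^\top)^{-1}D(I-q)^{-1}G .$$
Its nonzero eigenvalues are those of $-T(1)^\top T(1)$, and so they lie in $[-\gamma^2/(1-\alpha)^2,0]$. Take the preset step $s=(1+\gamma^2/(1-\alpha)^2)^{-1}$. Then $\mu\mapsto\mu+s(\mathcal B(\mu)-\mu)$ converges locally, with asymptotic rate at most $1-s$. This iteration holds one component fixed while solving for the other, so it is not of the form (2).

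## 4. Conclusion

For the finite monotone potential games of Assumption 1, we have determined how far preset damping and acceleration can carry the simultaneous value iteration of [1] near equilibrium. Under the average cost with equal weights, the required number of evaluations is exponential in the gain, with exponent exactly $\frac\pi2\mathcal I_\infty$. Adaptive coefficients reduce it to $\gamma^2$, up to logarithmic factors. Under discounting or fixed unequal weights, no preset scheme gives a uniform error reduction at large gain.

Three questions remain open: whether the factor $\log^2\gamma$ in Theorem 4 can be removed, whether the upper bounds hold globally, and whether adaptive schemes can benefit from leaving a neighborhood of the equilibrium.
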